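# How Many Topological Orders Does Pipelined DNN Inference Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

A practical way to pipeline a deep neural network (DNN) is to search for a good topological order of its graph and then slice that order into $k$ stages by dynamic programming. We ask whether the search must be repeated when the hardware changes. If a graph is stored with its best $r$ orders and must serve every pipeline length $k\le K$, we show that the worst-case loss in throughput is a factor between $\lfloor K^{1/(2r+1)}\rfloor-4$ and $\lceil K^{1/(2r+1)}\rceil$. Thus one order loses $K^{1/3}\pm O(1)$, and a constant factor takes $\Theta(\log K)$ orders. Bandwidth behaves differently: for any graph and any fixed $k$, one order is within a factor of $10$ of optimal at every bandwidth. Finally, every series-parallel graph of bounded fan-out has one order that is within a constant factor of optimal for all pipeline lengths and all bandwidths.

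## 1 Introduction

A model served on a pipeline of accelerators must be divided into stages, and its slowest stage determines its throughput. Archer, Fahrbach, Liu, and Prabhu [1] formalize this task as the *max-throughput partitioning problem* (MTPP). Each stage pays for its own work and for the tensors it receives or sends. Their method searches over topological orders and cuts each candidate optimally into intervals with a dynamic program called `SliceGraph`. Slicing takes polynomial time, so the difficulty of MTPP lies in finding the order.

For each hardware configuration, some order can be sliced into an optimal partition. We study whether the *same* order, or a short list of orders, can serve every configuration.

### 1.1 Porting dilemma

Suppose you have spent a week finding an order that performs well on 8 accelerators. One team now wants to run the model on 64 accelerators, and another has a slower interconnect. You would like to ship a few orders with the model and let each team run `SliceGraph`. How many should you ship, and what can you promise?

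The experiments in [1] suggest that one might be enough. Their weighted minimum linear arrangement heuristic chooses an order without looking at $k$. In geometric mean over their production models, it comes within 0.6% of their best search for each $k\in\{2,4,\dots,64\}$ [1, Table 2]. Their theory does not address this. Every order is a $k$-approximation, and they show that a *poorly chosen* order can lose exactly this factor. To our knowledge, the loss of the *best* order across configurations has not been studied.

### 1.2 Our contributions and techniques

1. We determine the worst-case loss of $r$ orders over all $k\le K$ to within an additive $5$, for every $r$ and $K$ (Theorem 4.2). The upper bound is a short merging argument. The lower bound uses ladders with one skip connection each, and all degrees in either direction are at most two (Section 3).

2. We merge any list of $k$-stage partitions, in polynomial time, into one order that is within a factor of $10$ of the best listed partition at every bandwidth (Theorem 4.4). Not knowing the bandwidth therefore costs only a constant factor.

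3. For series-parallel graphs of out-degree at most $d$, we prove that one order is within a factor of $230d$ of optimal for all $k$ and all bandwidths (Theorem 5.1). The proof combines two hierarchies of cuts. One controls the communication of each block, and the other controls total communication.

None of these results relies on a complexity assumption.

## 2 Preliminaries

### 2.1 Computation graphs

A computation graph is a directed acyclic graph $G=(V,E)$. Each node $u$ has work $w(u)\ge0$ and produces one tensor of size $\mathrm{size}(u)\ge0$. We assume that the total work $W=w(V)$ is positive.

We identify the tensor of $u$ with the node set $e_u=\{u\}\cup N^+(u)$. A set $S$ *splits* $e_u$ if it contains some but not all of $e_u$. Let $\delta(S)$ be the total size of the tensors split by $S$. These are exactly its input and output tensors, so at bandwidth $B>0$ the cost of block $S$ is
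$$f_B(S)=w(S)+\delta(S)/B .$$
This is the cost in [1, Section 3], which omits parameter overflow. With overflow, one order can lose an unbounded factor already for $K=3$ (Remark B.1).

### 2.2 Problem statement

An *ordered partition* $P=(P_1,\dots,P_k)$ divides $V$ into possibly empty blocks so that no edge goes to an earlier block. Its cost is $\mathrm{cost}_B(P)=\max_i f_B(P_i)$, and $\mathrm{OPT}(k,B)$ is the least cost with $k$ blocks. For a topological order $\pi$, let $\mathrm{Slice}(\pi,k,B)$ be the least cost of a partition into at most $k$ intervals of $\pi$. This is the value computed by `SliceGraph`.

**Definition 2.1.** A *portfolio* is a set $\Pi$ of topological orders. It is *$\alpha$-competitive at $(k,B)$* if
$$\min_{\pi\in\Pi}\mathrm{Slice}(\pi,k,B)\le\alpha\cdot\mathrm{OPT}(k,B).$$
Let $\rho_r(K)$ be the least $\alpha$ such that every $G$ and $B$ admit a portfolio of at most $r$ orders that is $\alpha$-competitive at $(k,B)$ for all $k\le K$.

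We use two elementary facts. Proofs of all results appear in the appendices.

**Lemma 2.2 (Merging).** *If $k\le k'$, then*
$$\mathrm{OPT}(k',B)\le\mathrm{OPT}(k,B)\le\lceil k'/k\rceil\,\mathrm{OPT}(k',B),$$
*and the same inequalities hold for $\mathrm{Slice}(\pi,\cdot,B)$. Moreover, $\mathrm{Slice}(\pi,k,B)\le W\le k\cdot\mathrm{OPT}(k,B)$.*

**Lemma 2.3 (Grouping).** *A sequence of items with nonnegative masses summing to $\mu$ can be cut into at most $k$ consecutive groups so that each group, without its first item, has mass at most $\mu/k$.*

## 3 Lower bounds for portfolios

**Theorem 3.1.** *For all $r,K\ge1$, we have $\rho_r(K)\ge\lfloor K^{1/(2r+1)}\rfloor-4$. This holds even for graphs whose nodes are covered by two directed paths and have in-degree and out-degree at most two.*

Throughout this section $B=1$, and we omit it from the notation.

### 3.1 A ladder with one skip connection

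A *ladder of length $\ell$* consists of two paths
$$u_1\to\dots\to u_\ell\to t,\qquad s\to v_1\to\dots\to v_\ell,$$
the *rungs* $u_j\to v_j$ for $1\le j\le\ell$, and the *skip connection* $s\to t$. The tensor of $s$ is large, and all other tensors have size $1$.

A short pipeline prefers to proceed rung by rung:
$$s,u_1,v_1,u_2,v_2,\dots,u_\ell,v_\ell,t .$$
It can afford to send the large tensor, and it cuts almost nothing else. A long pipeline has too small a budget per stage to send that tensor. It prefers to proceed layer by layer:
$$u_1,\dots,u_\ell,\ s,v_1,t,\ v_2,\dots,v_\ell .$$
This cuts every rung. A tensor is charged only to the stages that produce or consume it, so a long pipeline can spread this cost thinly. A short pipeline cannot.

### 3.2 Chaining ladders

Fix integers $r,q\ge1$ and an even integer $h\ge2$. For $0\le i\le r$, let
$$k_i=(q+4)^{2i+1},\qquad h_i=h\,(q+2)^{r-i}.$$
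For $0\le i<r$, let $L_i$ be a ladder of length $\ell_i=qk_ih_i/2$ with $\mathrm{size}(s)=h_i$. Each of its nodes $u_j$ has work
$$\gamma_i=\frac{qh_i}{\ell_i-h_i}=\frac{2q}{qk_i-2}\le1,$$
and its other nodes have no work. For consecutive ladders, add edges from $t$ and $v_{\ell_i}$ in $L_i$ to $u_1$ and $s$ in $L_{i+1}$, respectively. The resulting graph has the structure claimed in Theorem 3.1.

**Lemma 3.2.** *This graph has at most $hk_r$ nodes, and $\mathrm{OPT}(k_i)\le h_i+5$ for all $0\le i\le r$.*

**Lemma 3.3.** *Every topological order $\pi$ satisfies $\mathrm{Slice}(\pi,k_i)<qh_i$ for at most one $i\in\{0,\dots,r\}$.*

Ladder $L_i$ makes pipeline length $k_i$ incompatible with all the larger lengths at once. There are $r+1$ lengths, so any $r$ orders miss one of them.

## 4 Algorithm

### 4.1 Covering all pipeline lengths

To match Theorem 3.1, it suffices to optimize for $r$ geometrically spaced lengths.

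**Lemma 4.1.** *Let $p=\lceil K^{1/(2r+1)}\rceil$. Suppose $\pi_i$ is $\alpha$-competitive at $(p^{2i},B)$ for each $1\le i\le r$. Then $\{\pi_1,\dots,\pi_r\}$ is $\alpha p$-competitive at $(k,B)$ for all $k\le K$.*

**Theorem 4.2.** *For all $r,K\ge1$,*
$$\lfloor K^{1/(2r+1)}\rfloor-4\ \le\ \rho_r(K)\ \le\ \lceil K^{1/(2r+1)}\rceil .$$

In particular, a single order attains the best worst-case guarantee, up to an additive constant, when it is tuned for about $K^{2/3}$ stages. For any fixed $\alpha\ge2$, a guarantee of $\alpha$ requires $\Theta(\log K)$ orders. The same construction settles the dependence on graph size.

**Corollary 4.3.** *On graphs with at most $n$ nodes, the worst-case ratio of the best $r$ orders over all $k\ge1$ is $\Theta(n^{1/(2r+1)})$. The implied constants do not depend on $r$.*

### 4.2 Covering all bandwidths

Changing $B$ changes the relative importance of work and communication, so the optimal partitions at different bandwidths can be unrelated. They can nevertheless be merged into one order. For an ordered partition $P$, let
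$$\omega(P)=\max_i w(P_i),\qquad c(P)=\max_i\delta(P_i).$$

**Algorithm 1:** `MergePartitions`$(G,\mathcal C)$, where $\mathcal C$ is a nonempty list of ordered partitions with $k$ blocks.

1. Divide $\mathcal C$ into classes according to $\lceil\log_2c(P)\rceil$, with a separate class for $c(P)=0$.
2. From each nonempty class, select a partition minimizing $\omega$. Call these $P^1,\dots,P^m$, in increasing order of $c$.
3. Sort the nodes lexicographically by their block indices in $P^1,\dots,P^m$, breaking ties by any topological order. Return this order.

**Theorem 4.4.** *Algorithm 1 runs in polynomial time and returns a topological order $\pi$ such that, for every $B>0$,*
$$\mathrm{Slice}(\pi,k,B)\le10\min_{P\in\mathcal C}\mathrm{cost}_B(P).$$

The common refinement of the selected partitions can have very large total communication, because one tensor may have consumers in many of its pieces. The proof avoids this by charging each tensor only to the first partition that splits it.

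Taking $\mathcal C$ to contain all ordered partitions gives one order that is $10$-competitive at every bandwidth. Lemma 4.1 then gives the following.

**Corollary 4.5.** *Every computation graph has a portfolio of at most $r$ orders that is $10\lceil K^{1/(2r+1)}\rceil$-competitive at $(k,B)$ for all $k\le K$ and all $B>0$.*

## 5 Series-parallel graphs

A *two-terminal series-parallel* graph is built from single directed edges by two operations [15]. Series composition identifies the sink of one graph with the source of another. Parallel composition identifies the two sources and the two sinks.

We call $G$ *series-parallel* if it has this form after we add a new source feeding all its sources and a new sink fed by all its sinks. This class includes in-trees, out-trees, and networks made of nested branches and residual connections.

**Theorem 5.1.** *Let $G$ be series-parallel with out-degree at most $d$, where $d\ge1$. Then some topological order is $230d$-competitive at $(k,B)$ for every $k\ge1$ and every $B>0$.*

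The ladder forces a choice between low total communication and low communication per block. To reconcile these goals, we build a separate hierarchy for each and call the blocks of the per-block hierarchy *atoms*. We then apply the cuts of the total-communication hierarchy in rounds.

Once the cuts inside an atom become comparable to its boundary budget, we isolate that atom before making any further cuts inside it. The cuts inside the atom pay for its isolation. The series-parallel structure ensures that isolation never creates a cycle between blocks. It also makes each remaining block tree-like, so a block with a large boundary can be split cheaply.

Theorem 5.1 is an existence result, since the two hierarchies are built from optimal partitions. We have not optimized its constant.

## 6 Related work

**Pipeline partitioning.** The closest work is [1], from which we take the model and the slicing problem. Optimally segmenting a fixed order goes back to Kernighan [10], and Alpert and Kahng [2] combine vertex orderings with dynamic programming for circuit partitioning. PipeDream [12] partitions a sequence of layers, Tarnawski et al. [14] optimize over the ideals of a DAG, and GraphPipe [8] uses series-parallel decompositions. These three systems optimize for a given hardware configuration.

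**Simultaneous approximation.** Hierarchical clustering asks for one structure that is good for every number of clusters. Constant factors are possible for $k$-center and $k$-median [5, 11], and Arutyunova and Röglin [3] determine the exact constants for radius and diameter. Our use of geometrically increasing budgets follows this literature. Theorem 3.1 shows that MTPP has no analogous constant guarantee, even though slicings of one order need not be nested. The term *portfolio* is used in the sense of Gupta, Moondra, and Singh [6].

**Universal orders and cut hierarchies.** For peak memory scheduling, Jin et al. [9] prove that every DAG has one schedule dominating all others. For undirected cuts, hierarchical decompositions originate with Räcke [13]. Hajiaghayi [7] shows that the best worst-case quality of one tree for all cuts is $\Theta(\log n)$, with a lower bound on series-parallel graphs. These trees need not respect precedence constraints. Our tree-splitting step in Lemma D.3 is an elementary relative of well-linked decomposition [4].

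## Conclusion

One order can serve all bandwidths at a constant loss. Serving all pipeline lengths up to $K$ with $r$ orders costs a factor of $K^{1/(2r+1)}\pm O(1)$ in the worst case, and this dependence on $K$ disappears on series-parallel graphs of bounded fan-out. These are worst-case guarantees, and they do not account for losses as small as the 0.6% observed in [1]. We leave open the best constant in Theorem 4.4 and whether Theorem 5.1 needs any dependence on $d$.

## A Missing analysis for Section 2

**Proof of Lemma 2.2.** Adding empty blocks gives monotonicity in $k$. A tensor split by $S\cup S'$ is split by $S$ or by $S'$, so $f_B$ is subadditive. Merging consecutive blocks in groups of at most $\lceil k'/k\rceil$ gives the second inequality, and this operation takes intervals to intervals. Finally, the one-block partition costs $W$, while every $k$-block partition has a block with work at least $W/k$. ∎

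**Proof of Lemma 2.3.** The case $\mu=0$ is immediate. Otherwise, put each item in group $\max\{1,\lceil k\sigma/\mu\rceil\}$, where $\sigma$ is the prefix sum up to and including that item. The prefix sums of the first and last items in a group differ by at most $\mu/k$. ∎

## B Missing analysis for Section 3

**Proof of Lemma 3.2.** Ladder $L_m$ has total work
$$W_m=\ell_m\gamma_m=qh_m+\gamma_mh_m\le(q+1)h_m .$$
Fix $i$. We partition the ladders in their given order, using blocks of cost at most $h_i+5$.

*Ladders $L_m$ with $m<i$.* Use the layer-by-layer order.

- Divide the nodes $u_j$ into consecutive groups of $\lceil h_i/(1+\gamma_m)\rceil$ nodes, allowing a smaller last group. Each node contributes $\gamma_m$ work and one output tensor, and each group has at most one input. Its cost is at most $h_i+3$.
- Form the block $\{s,v_1,t\}$. It contains $e_s$ and splits at most five unit tensors.
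- Divide $v_2,\dots,v_{\ell_m}$ into groups of $h_i$ nodes, again allowing a smaller last group. Each costs at most $h_i+2$.

Since $k_m\ge q+4$, the number of blocks used for $L_m$ is at most
$$\frac{2\ell_m+W_m}{h_i}+3\le(qk_m+q+1)(q+2)^{i-m}+3\le(q+1)k_m(q+2)^{i-m}.$$
For $i\ge1$, summing this geometric series over $m<i$ gives
$$\sum_{m<i}\Big(\frac{2\ell_m+W_m}{h_i}+3\Big)\le k_i\,\frac{q^2+3q+2}{q^2+7q+14}\le k_i-\frac{k_i}{(q+4)^2}\le k_i-(q+4).\tag{1}$$
For $i=0$ the sum is empty and $k_0=q+4$. In both cases, at least $q+4$ blocks remain.

*Ladder $L_i$, if $i<r$.* Use the rung-by-rung order. The block $\{s,u_1,v_1\}$ has work at most $1$, input at most $2$, and output $h_i+2$. Divide the remaining rungs into at most $q+1$ groups of at most $\lceil\ell_i/(q+1)\rceil$ rungs. Each group has work at most $h_i+1$ and communication at most $4$. The last block $\{t\}$ costs at most $h_i+2$. This uses at most $q+3$ blocks.

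*Ladders $L_m$ with $m>i$.* Put them all in one block. It has at most two unit inputs, and its work is at most $(q+1)\sum_{m>i}h_m\le h_i$.

We have used at most $k_i$ blocks, so $\mathrm{OPT}(k_i)\le h_i+5$. The graph has $\sum_{m<r}(2\ell_m+2)$ nodes, which is at most $hk_r$ by (1) with $i=r$. ∎

**Proof of Lemma 3.3.** Suppose $\mathrm{Slice}(\pi,k_{i'})<qh_{i'}$, and let $i<i'$. We show that $\mathrm{Slice}(\pi,k_i)\ge qh_i$. All named nodes and rungs below belong to $L_i$.

A set containing both ends of rung $j$ pays work $\gamma_i$ for it. A set containing exactly one end splits $e_{u_j}$ and pays $1\ge\gamma_i$. Therefore,
$$f(S)\ge\gamma_i\cdot(\text{number of rungs that }S\text{ meets}).\tag{2}$$

Let $X$ be the interval containing $s$ in an optimal slicing for $k_{i'}$. Since $f(X)<qh_{i'}<h_i$, it does not split $e_s$, so $t\in X$.

If $X$ contained both $u_j$ and $v_j$, it would contain the paths from $u_j$ to $t$ and from $s$ to $v_j$. It would then meet every rung, and (2) would give $f(X)\ge\ell_i\gamma_i\ge h_i$. Hence $X$ contains no whole rung. Each rung it meets costs it at least $1$, so it meets fewer than $h_i$ rungs.

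Now take any slicing of $\pi$ into at most $k_i$ intervals.

*Case 1: no interval contains a whole rung.* Each tensor $e_{u_j}$ is split by at least two intervals. Some interval therefore costs at least $2\ell_i/k_i=qh_i$.

*Case 2: an interval $Y$ contains $u_j$ and $v_j$.* Consider a rung $j'\ne j$ that $X$ does not meet. Since $u_{j'}$ precedes $t$, it lies before all of $X$. Since $v_{j'}$ follows $s$, it lies after all of $X$. Writing $\prec$ for the order $\pi$, we obtain
$$u_j\prec u_{j'}\prec s\prec v_j\quad\text{if }j'>j,\qquad\quad u_j\prec t\prec v_{j'}\prec v_j\quad\text{if }j'<j .$$
Thus $Y$ meets every rung that $X$ misses. By (2), $f(Y)\ge(\ell_i-h_i)\gamma_i=qh_i$. ∎

**Proof of Theorem 3.1.** Let $q=\lfloor K^{1/(2r+1)}\rfloor-4$. We may assume $q\ge1$, and then $k_0,\dots,k_r\le K$. By Lemma 3.3, for any $r$ orders there is an $i$ such that all of them have $\mathrm{Slice}(\pi,k_i)\ge qh_i$. By Lemma 3.2, their ratio at $k_i$ is at least
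$$\frac{qh_i}{h_i+5}\ge\frac{qh}{h+5}.\tag{3}$$
Letting $h\to\infty$ proves the theorem. ∎

**Remark B.1 (Parameter overflow).** The full cost in [1] adds
$$\big(\mathrm{size}_{\rm param}(S)+\mathrm{peak}(S)-M\big)^+/B,$$
where $M$ is the fast memory and $\mathrm{peak}(S)$ is the activation memory. With this term, no single order has a bounded ratio for both $k=2$ and $k=3$.

Take edges $s\to t$ and $s\to s'\to x\to y$. Only $s$ has a nonzero tensor, of size $1$, so $\mathrm{peak}(S)\le1$. For $m\ge2$, give $s,t$ parameters of size $m$ and $x,y$ parameters of size $2m$. Let $s'$ have no parameters, and set $M=3m+1$ and $B=1$. Only $x$ has work, equal to $1/m$.

The partition $(\{s,s',x\},\{y,t\})$ costs at most $2$, and $(\{s,s',t\},\{x\},\{y\})$ costs $1/m$. If an order puts $t$ before $x$, every slicing into two blocks has a block containing $\{s,t,x\}$ or $\{x,y\}$, and so costs at least $m-1$. If it puts $t$ after $x$, every slicing splits $e_s$ or keeps $\{s,x,t\}$ together, and so costs at least $1$. Every order thus loses a factor of at least $(m-1)/2$.

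## C Missing analysis for Section 4

**Proof of Lemma 4.1.** For $k\le p$, every order is $p$-competitive by Lemma 2.2. Otherwise, $p^{2i-1}<k\le p^{2i+1}$ for some $1\le i\le r$. We omit $B$ and apply Lemma 2.2. If $k\le p^{2i}$, then
$$\mathrm{Slice}(\pi_i,k)\le p\,\mathrm{Slice}(\pi_i,p^{2i})\le\alpha p\,\mathrm{OPT}(p^{2i})\le\alpha p\,\mathrm{OPT}(k).$$
If $k>p^{2i}$, then
$$\mathrm{Slice}(\pi_i,k)\le\mathrm{Slice}(\pi_i,p^{2i})\le\alpha\,\mathrm{OPT}(p^{2i})\le\alpha p\,\mathrm{OPT}(k).\qquad∎$$

**Proof of Theorem 4.2.** List the blocks of an optimal partition in order, sorting each block topologically. This gives a $1$-competitive order for any one pair $(k,B)$. Now apply Lemma 4.1 with $\alpha=1$, together with Theorem 3.1. ∎

**Proof of Corollary 4.3.** Using more than $n$ blocks changes neither $\mathrm{OPT}$ nor $\mathrm{Slice}$, so Theorem 4.2 with $K=n$ gives the upper bound. For the lower bound, take $h=2$ and $q=\lfloor(n/2)^{1/(2r+1)}\rfloor-4$. If $q\ge1$, the graph of Section 3 has at most $n$ nodes and ratio at least $2q/7$ by (3). The ratio is always at least $1$, and $\max\{1,2q/7\}=\Omega(n^{1/(2r+1)})$ uniformly in $r$. ∎

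**Proof of Theorem 4.4.** The running time is clearly polynomial. No block index decreases along an edge, so $\pi$ is a topological order.

Fix $B$ and $P\in\mathcal C$, and let $T=\mathrm{cost}_B(P)$. Let $P^j$ be the partition selected from the class of $P$, and put $\sigma=\sum_{i\le j}c(P^i)$. We selected at most one partition per class, so $\sigma\le4c(P)$. Hence
$$W/k\le T,\qquad\omega(P^j)\le T,\qquad\sigma/B\le4T.\tag{4}$$

An *$i$-piece* is a maximal set of nodes with the same block indices in $P^1,\dots,P^i$. The only $0$-piece is $V$. Every piece is an interval of $\pi$. A tensor has *type $i$* if $P^i$ is the first selected partition with a block that splits it. For an $i$-piece $Z$ with $i\ge1$, let $\varphi_i(Z)$ be the total size of the type-$i$ tensors that meet $Z$.

A type-$i$ tensor is split by every block of $P^i$ that it meets. It also lies within one $(i-1)$-piece, so it meets only one $i$-piece in each such block. Therefore,
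$$\varphi_i(Z)\le c(P^i),\qquad\sum_Z\varphi_i(Z)\le k\,c(P^i).\tag{5}$$

Give each $j$-piece a mass equal to its work. Then, for each $1\le i\le j$ and each $i$-piece $Z$, add $\varphi_i(Z)/B$ to the mass of the first $j$-piece in $Z$. By (5), the total mass is $\mu\le W+k\sigma/B$. Apply Lemma 2.3 to the $j$-pieces, and let $S$ be a resulting group with first piece $Y$.

Any tensor split by $S$ has some type $i\le j$, and is counted in $\varphi_i(Z)$ for an $i$-piece $Z$ meeting $S$. Since $Z$ is an interval, it either contains $Y$ or begins at a later $j$-piece of $S$. Pieces of the first kind contribute at most $\sigma$ in total, by (5). Those of the second kind are included in the mass of $S\setminus Y$. By (4),
$$f_B(S)\le w(Y)+\frac\sigma B+\frac\mu k\le T+4T+(T+4T)=10T.\qquad∎$$

## D Missing analysis for Section 5

We work in the two-terminal extension of $G$ and delete the two added nodes from the final order. These nodes have no work. Give each original edge $(u,v)$ weight $\mathrm{size}(u)$ and each added edge weight $0$.

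Let $a(F)$ be the weight of an edge set $F$. Let $\partial S$ be the set of edges with exactly one end in $S$, and call $b(S)=a(\partial S)$ the *boundary weight* of $S$. An edge is *inside* $S$ if both its ends are in $S$. A set splits $e_u$ exactly when some original edge out of $u$ lies in its boundary, so
$$\delta(S)\le b(S)\le d\,\delta(S).\tag{6}$$
Here $\delta$ is evaluated on the original nodes of $S$.

### D.1 Valid edge sets

Call $F$ *valid* if it is exactly the set of edges between different blocks of some ordered partition, with any number of blocks. The *cells* of $F$ are the weakly connected components left after deleting $F$. We use three facts that hold in every DAG.

* **(V1)** No edge of a valid set is inside one of its cells. Every cell is *convex*, meaning that it contains every directed path between two of its nodes. Indeed, a cell lies within one block, and such a path cannot leave that block.
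* **(V2)** A union of valid sets is valid. To see this, order the common refinement of their partitions lexicographically.
* **(V3)** For any increasing chain of valid sets, some topological order makes all their cells intervals. For each set, split the blocks of its partition into cells, which keeps the partition ordered. Then sort lexicographically along the chain, breaking ties topologically.

Fix a binary series-parallel decomposition of the graph, and call the subgraphs occurring in it *modules*. A *through path* of a module is a directed path within it from its source to its sink. Every node of a module lies on a through path. A nonterminal node of a module is incident only to edges of that module. The edge sets of two modules are nested or disjoint.

**Lemma D.1.** *An edge set $F$ is valid if and only if every module that has a through path avoiding $F$ contains no edge of $F$.*

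*Proof.* Suppose $F$ is valid and a through path avoids it. Both terminals then lie in one cell. By convexity the whole module lies in that cell, so it avoids $F$.

Conversely, we inductively label the nodes of each module with real numbers that increase strictly along edges of $F$ and stay constant along other edges. This is immediate for a single edge and for a module avoiding $F$. For a series composition, translate one labeling so that the two agree at the shared node. For a parallel composition that meets $F$, every through path meets $F$. In both children the sink thus has a larger label than the source, and we can translate and rescale the labelings to agree at both terminals. The level sets of the final labeling form the required ordered partition. ∎

**Lemma D.2 (Isolation).** *Let $D$ and $M$ be valid.*

*(a) If a cell $A$ of $M$ has an edge of $D$ inside it, then $D\cup\partial A$ is valid.*

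*(b) Let $\mathcal A$ be a family of cells of $M$ whose boundaries are contained in $D$. Deleting from $D$ all edges inside members of $\mathcal A$ leaves a valid set $D'$.*

*Proof.* We check the condition of Lemma D.1 for a module $H$ with a through path $Q$.

(a) Suppose $Q$ avoids $D\cup\partial A$. Then $H$ avoids $D$, and $Q$ lies entirely inside or entirely outside $A$. In the first case, $H$ lies in $A$ by convexity. In the second, $A$ contains neither terminal of $H$. If it contained a nonterminal node, then by connectedness it would consist only of such nodes, and its edge of $D$ would belong to $H$. Thus $A$ is disjoint from $H$. In both cases $H$ avoids $\partial A$.

(b) Suppose $Q$ avoids $D'$. If it also avoids $D$, then $H$ avoids $D\supseteq D'$. Otherwise, $Q$ uses an edge inside some $A\in\mathcal A$. Since $\partial A\subseteq D'$, the path stays in $A$. Hence $H$ lies in $A$ and avoids $D'$. ∎

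**Lemma D.3 (Splitting).** *Let $D$ and $M$ be valid, and let $Y$ be a cell of $D$. Suppose that, for every cell $A$ of $M$ meeting $Y$, the edges of $D\cup M$ with an end in $A$ weigh at most $c$. Then there is a set $R\subseteq M$ of edges inside $Y$ such that:*

1. *$D\cup R$ is valid and $a(R)\le b(Y)$.*
2. *Every cell of $D\cup R$ in $Y$ has boundary weight at most $2c$.*

*Proof.* If $D=\varnothing$, take $R=\varnothing$. Otherwise, call the maximal modules avoiding $D$ *links*. They partition the edges outside $D$. Regard each link as one undirected edge between its terminals.

*The links form a forest.* We show by induction that the links in any module meeting $D$ form a forest in which the terminals of that module are disconnected. This is clear for a single edge. In a series composition, each child is a link or satisfies the claim, at least one satisfies the claim, and the children share only one node. In a parallel composition, both children meet $D$ by Lemma D.1. Gluing their forests at the terminals creates neither a cycle nor a path between the terminals.

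The cell $Y$ therefore corresponds to one tree of links, possibly a single node. Edges of $D$ touch $Y$ only at the nodes of this tree.

*Cutting a link.* Let $H$ be a link in $Y$ whose source $x$ and sink $y$ lie in different cells $A_x,A_y$ of $M$. By convexity, both $V(H)\cap A_x$ and $V(H)\setminus A_y$ are closed under predecessors in $H$. Each contains $x$ and excludes $y$. Let $R_H\subseteq M$ be the lighter of the two corresponding cuts,
$$\partial A_x\cap E(H)\qquad\text{and}\qquad\partial A_y\cap E(H).$$
Both sides of $R_H$ are convex in $H$. They are also connected: each node on the source side is reachable from $x$ within that side, and each node on the sink side reaches $y$ within that side.

The set $D\cup R_H$ is valid by Lemma D.1. Indeed, a module with a through path avoiding this set avoids $D$, so it lies in one link. If that link is $H$, the terminals of the module lie on the same side of $R_H$, and hence so does the whole module. By (V2), we may cut any collection of links in this way.

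*Choosing the cuts.* Contract all links whose terminals lie in the same cell of $M$. Each node $z$ of the resulting tree lies within one cell $A$ of $M$. Let $\mu(z)$ be the weight of the edges of $D$ incident to $z$, so that $\sum_z\mu(z)=b(Y)$. Each link $H$ at $z$ satisfies $a(R_H)\le a(\partial A\cap E(H))$. Since the links are edge-disjoint and avoid $D$,
$$\mu(z)+\sum_{H\text{ at }z}a(R_H)\le c.\tag{7}$$

Root the tree and process it from the leaves, setting
$$m(z)=\mu(z)+\sum_{z'\text{ child of }z}g(z').$$
To define $g(z')$, let $H$ be the link from $z'$ to its parent. If $m(z')>2a(R_H)$, add $R_H$ to $R$ and set $g(z')=a(R_H)$. Otherwise, set $g(z')=m(z')$. In both cases $g(z')\le2a(R_H)$.

A new cell with top node $z$ has boundary weight $m(z)$, plus the weight of the cut on its parent link if there is one. By (7), this is at most $2c$. Summing the recurrence over all tree nodes gives
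$$b(Y)=m(\text{root})+\sum_{H\text{ cut}}\big(m(z'_H)-a(R_H)\big)\ge a(R),$$
where $z'_H$ is the lower end of $H$. ∎

### D.2 Proof of Theorem 5.1

Choose an integer $L\ge0$ such that $2^L\ge a(E)$ and $2^{-L}$ is smaller than every positive edge weight. Levels $j$ and rounds $t$ range over $\{-L,\dots,L\}$.

**The two hierarchies.** Among valid sets whose cells all have boundary weight at most $2^j$, let $M'_j$ minimize the largest work of a cell. Among valid sets of weight at most $6^t$, let $N'_t$ minimize the same quantity. The empty set is feasible in both cases. Put
$$M_j=\bigcup_{i\le j}M'_i,\qquad N_t=\bigcup_{i\le t}N'_i .$$
These sets are valid, and $a(N_t)\le\frac65\,6^t$.

A *level-$j$ atom* is a cell $A$ of $M_j$. Each edge of $\partial A$ lies in the boundary of the cell of $M'_i$ containing $A$, for some $i\le j$. Hence
$$b(A)\le2^{j+1}.\tag{8}$$
Treating atoms at different levels as distinct, the atoms form a forest under containment, with roots at level $-L$.

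A level-$j$ atom is *heavy* in round $t$ if the edges of $N_t$ inside it weigh more than $2^j$. Otherwise it is *light*. A heavy atom stays heavy in later rounds, and its ancestors are heavy. No level-$L$ atom is ever heavy.

Let $U_t$ be the union of the boundaries of the atoms that are heavy in round $t$. The heavy atoms with no heavy child are pairwise disjoint. Such an atom at level $j$ contains more than $2^j$ weight of $N_t$. By (8), it and its ancestors have total boundary weight at most $4\cdot2^j$. Therefore,
$$a(U_t)\le4a(N_t).\tag{9}$$

**Combining the hierarchies.** Starting from $F_{-L-1}=\varnothing$, we construct increasing valid sets $F_t\supseteq N_t\cup U_t$ with the following invariant.

> **(I)** If an atom is light in round $t$, every edge of $F_t$ inside it belongs to $N_t$.

Let $D_t=F_{t-1}\cup N_t\cup U_t$. This set is valid by Lemma D.2(a) and (V2).

We first check that (I) holds with $D_t$ in place of $F_t$. Let $A$ be a light atom at level $j$. It was light in all earlier rounds, so the claim holds for edges of $F_{t-1}$. The boundary of an atom at level at most $j$ lies in $M_j$, and so has no edge inside $A$. A heavy atom at a higher level is disjoint from $A$, since otherwise $A$ would be its ancestor. Thus no edge of $U_t$ is inside $A$.

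Each cell $Y$ of $D_t$ is contained in or disjoint from each heavy atom. Let $j(Y)$ be the first level at which $Y$ is not contained in a heavy atom. Every level-$j(Y)$ atom meeting $Y$ is light. By (8) and the preceding paragraph, the edges of $D_t\cup M_{j(Y)}$ with an end in such an atom weigh at most $3\cdot2^{j(Y)}$.

Apply Lemma D.3 to each $Y$ with $D=D_t$ and $M=M_{j(Y)}$. Let $F_t$ be the union of $D_t$ and the resulting sets $R$. It is valid by (V2), and
$$b(Z)\le6\cdot2^{j(Y)}\quad\text{for every cell }Z\subseteq Y\text{ of }F_t.\tag{10}$$
A light atom meeting $Y$ has level at least $j(Y)$, so no edge of $M_{j(Y)}$ is inside it. This proves (I).

The boundary weights of the cells of $D_t$ sum to $2a(D_t)$. By Lemma D.3 and (9),
$$a(F_t)\le3a(D_t)\le3\big(a(F_{t-1})+6\cdot6^t\big).$$
Induction gives
$$a(F_t)\le36\cdot6^t.\tag{11}$$

**The order.** Within each round, we postpone the new cuts inside heavy atoms. Define
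$$F_{t,j}=F_{t-1}\cup\{e\in F_t:\ e\text{ is not inside a level-}j\text{ atom that is heavy in round }t\}.$$
This set is valid by Lemma D.2(b) and (V2). Since ancestors of heavy atoms are heavy,
$$F_{t-1}\subseteq F_{t,-L}\subseteq\dots\subseteq F_{t,L}=F_t .$$
By (V3), there is a topological order $\pi$ in which every cell of every $F_{t,j}$ is an interval. It depends on neither $k$ nor $B$.

**Slicing the order.** Fix $(k,B)$ and let $T=\mathrm{OPT}(k,B)$. Take an optimal partition, add the new source and sink to its first and last blocks, and let $F^*$ be its valid edge set. Each cell of $F^*$ lies within a block and has its boundary contained in that block's boundary. By (6), each cell has work at most $T$ and boundary weight at most $dBT$. Also $2a(F^*)\le kdBT$.

Suppose first that $a(F^*)=0$. Then $F^*$ is feasible in the definition of $N'_{-L}$, so every cell of $F_{-L}$ has work at most $T$. The choice of $L$ gives $a(N_{-L})=0$, and hence $a(F_{-L})\le3a(D_{-L})=0$. Grouping these cells by work with Lemma 2.3 gives cost at most $2T$.

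Otherwise, let $j$ be the least integer such that $2^j$ bounds the boundary weight of every cell of $F^*$. Let $t$ be the least integer with $6^t\ge a(F^*)$. Both lie in $\{-L,\dots,L\}$, and
$$2^j\le2dBT,\qquad6^t\le3kdBT .$$
The set $F^*$ is feasible in the definitions of both $M'_j$ and $N'_t$. Hence every level-$j$ atom and every cell of $F_t$ has work at most $T$.

Partition the nodes into intervals of $\pi$ of the following two kinds.

1. For each level-$j$ atom $A$ that is heavy in round $t$, let $\tau\le t$ be the first round in which it is heavy. Since $\partial A\subseteq F_{\tau,j}$, the atom is a union of cells of $F_{\tau,j}$. Take these cells. The edges of $F_{\tau,j}$ inside $A$ belong to $F_{\tau-1}$, so they weigh at most $2^j$ by (I). (There are none if $\tau=-L$.) By (8), each of these cells has boundary weight at most $3\cdot2^j$.

2. Outside these atoms, take the cells of $F_t$. Each lies in a cell $Y$ of $D_t$ with $j(Y)\le j$, so its boundary weight is at most $6\cdot2^j$ by (10).

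Give each chosen interval $Z$ the mass $w(Z)+b(Z)/B$. This bounds its cost by (6), and is at most $T+12dT$. All boundaries of chosen intervals lie in $F_t$, so by (11) the total mass is at most
$$W+2a(F_t)/B\le kT+216\,kdT .$$
Lemma 2.3 and the subadditivity of $f_B$ now give
$$\mathrm{Slice}(\pi,k,B)\le(T+12dT)+(T+216dT)\le230\,d\cdot\mathrm{OPT}(k,B).\qquad∎$$
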